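\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\Cov}{\mathsf{C}}
\newcommand{\Hom}{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Jac}{Jac}

\title{The Exact Worst-Case Convergence Rate of Plug-and-Play Proximal Gradient Descent With MMSE Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play proximal gradient descent with a minimum-mean-squared-error (MMSE) denoiser is known to reach gradient norm $\mathcal{O}(1/\sqrt K)$ within $K$ iterations. We determine the exact worst-case rate of this algorithm for linear inverse problems. It is governed by a single number $D$, a bound on the initial energy measured in units of the noise variance. For every noninteger $D>2$, the worst case over all priors, all forward operators of norm at most one, and all dimensions is $\Theta((\log K)^{\lfloor D\rfloor-2}/K)$, with constants depending only on $D$. The upper bound rests on a dimension-free quantitative Sard theorem for Gaussian mixtures, whose exponent is fixed by a topological obstruction. The lower bound comes from a prior that forces the iterates along a long valley on a sphere of near-fixed points.
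\end{abstract}

\section{Introduction}
A \emph{linear inverse problem} asks for a signal $\overline x\in\R^n$ given data $y=A\overline x+\epsilon$, where $A\in\R^{m\times n}$ is known and $\epsilon$ is Gaussian noise. Variational methods minimize the sum of a regularizer and the data-fidelity term
\begin{equation}\label{eq:f}
f(x)\coloneqq\tfrac12\|Ax-y\|^2 .
\end{equation}
We absorb the step size into $A$ and $y$, and assume throughout that $L\coloneqq\|A\|^2\le1$.

\subsection{Plug-and-Play Methods}
Plug-and-play (PnP) methods~\cite{venkat} specify the regularizer through a denoiser. Let $X\sim p_X$, where $p_X$ is not carried by a hyperplane, and let $Z$ be $X$ plus independent $\mathcal N(0,\sigma^2I)$ noise. With the MMSE denoiser $\psi_\sigma(z)\coloneqq\mathbb E[X\mid Z=z]$, PnP proximal gradient descent (PnP-PGD) reads
\begin{equation}\label{eq:pnp}
x_{k+1}=\psi_\sigma\big(x_k-\nabla f(x_k)\big).
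\end{equation}
The denoiser is the proximal map of a function $\phi_{\mathrm{MMSE}}$~\cite{gribonval}, so \eqref{eq:pnp} is a descent method for $F\coloneqq f+\phi_{\mathrm{MMSE}}$.

Pritchard and Parhi~\cite{pp} identified $\phi_{\mathrm{MMSE}}$ as an upper Moreau envelope. They deduced that it is weakly convex, and hence that $\min_{k\le K}\|\nabla F(x_k)\|=\mathcal O(1/\sqrt K)$. Their descent argument applies equally to any $1$-weakly convex regularizer that is bounded below. It leaves open how fast \eqref{eq:pnp} converges when the denoiser is a posterior mean.

\subsection{Worst-Case Rates}
A uniform rate needs a measure of the quality of $x_0$. Let $\pi(dx)\propto e^{-f(x)/\sigma^2}p_X(dx)$ be the posterior and let $S\coloneqq(I-A^{\mathsf T}A)^{1/2}$. The \emph{initial energy} is
\begin{equation}\label{eq:energy}
E(x_0)\coloneqq-2\log\int e^{-\|S(x-x_0)\|^2/(2\sigma^2)}\,\pi(dx).
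\end{equation}
It is bounded both by the posterior mean squared error of $x_0$ and by the initial objective (Lemma~\ref{lem:reduction}):
\begin{align}
E(x_0)&\le\sigma^{-2}\textstyle\int\|x-x_0\|^2\,\pi(dx),\label{eq:E1}\\
E(x_0)&\le2\sigma^{-2}F(x_0)-n\log(2\pi\sigma^2).\label{eq:E2}
\end{align}
The right side of \eqref{eq:E2} is the rescaled height of $F(x_0)$ above the lower bound on $\phi_{\mathrm{MMSE}}$ used in~\cite{pp}. We study
\begin{equation}
\mathcal R(K,D)\coloneqq\sup\ \frac1\sigma\min_{1\le k\le K}\|\nabla F(x_k)\|,
\end{equation}
where the supremum is over all $m,n,\sigma,p_X,A,y,x_0$ with $E(x_0)\le D$.

\begin{table*}[t]
\centering
\caption{Guarantees for the best-iterate gradient norm of PnP-PGD with an MMSE denoiser after $K$ iterations.}
\label{tab:related}
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Data-fidelity term}&\textbf{Constants depend on}&\textbf{Convergence rate}\\
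\midrule
Xu et al.~\cite{xu}&Smooth&---&Asymptotic\\
Pritchard and Parhi~\cite{pp}&$L$-smooth, $L<1$&Initial objective gap and $L$&$\mathcal O(1/\sqrt K)$\\
{\L}ojasiewicz arguments~\cite{absil,yamasaki}, via Lemma~\ref{lem:reduction}&Least squares, $L\le1$&The whole instance&$o(1/K)$, not uniform\\
\textbf{This paper} (Theorems~\ref{thm:upper} and~\ref{thm:lower})&Least squares, $L\le1$&Energy bound $D>2$, $D\notin\mathbb Z$&$\Theta\big((\log K)^{\lfloor D\rfloor-2}/K\big)$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Related Works}
Asymptotic convergence of \eqref{eq:pnp} was proved in~\cite{xu}. Descent analyses have also been given for learned proximal denoisers~\cite{hurault22,pp2}, mismatched priors~\cite{mismatch}, and annealed noise levels~\cite{hurault26}. For general smooth nonconvex objectives the order $1/\sqrt K$ cannot be improved~\cite{cgt,carmon}.

We rewrite \eqref{eq:pnp} as Gaussian mean shift~\cite{fukunaga,carreira}, by the completion of squares that underlies iterative thresholding~\cite{fn,ddd}. The {\L}ojasiewicz inequality shows that each mean-shift trajectory has finite length~\cite{absil,yamasaki}. This gives $o(1/K)$ for a fixed instance but no uniform bound. Our lower bound shows that even $\mathcal O(1/K)$ cannot hold uniformly when $D>3$. Table~\ref{tab:related} compares these guarantees.

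Our proofs borrow several ideas. Quantitative Sard theorems are due to Yomdin~\cite{yomdin}. Following a point of small gradient on each level set and counting with B\'ezout's theorem is the method of D'Acunto and Kurdyka~\cite{dk}. The index argument of Lemma~\ref{lem:topology} is modeled on that of Andreotti and Frankel~\cite[\S7]{milnor}. The valley in the lower bound is a variant of Nesterov's Chebyshev--Rosenbrock function~\cite{go}. For a polynomial of degree $d$ in $n$ variables, the method of~\cite{dk} produces a factor $d^{n-1}$. Our task is to remove $n$ and find the exponent that replaces it.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A dimension-free Sard theorem.} Theorem~\ref{thm:sard} bounds the measure of the near-critical values of an arbitrary Gaussian mixture. The exponent depends on the energy level and not on the dimension.
\item \textbf{The exact rate of PnP-PGD.} Theorems~\ref{thm:upper} and~\ref{thm:lower} show that for every noninteger $D>2$ and all $K\ge2$,
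\begin{equation}\label{eq:main}
c_D\le\frac{K\,\mathcal R(K,D)}{(\log K)^{\lfloor D\rfloor-2}}\le C_D ,
\end{equation}
with $0<c_D\le C_D<\infty$. The algorithm is unmodified, and the prior needs no density, moments, or log-concavity.
\item \textbf{The range of the earlier rate.} The order $\sqrt{D/K}$ is exact for $2\le K\le e^{D/2}$ (Remark~\ref{rem:early}). No uniform rate holds for the last iterate when $D>1$ (Remark~\ref{rem:last}).
\end{itemize}

\section{Preliminaries}
We use the following known description of the regularizer. Here $f_Z\coloneqq-\log p_Z$.

\begin{theorem}[\cite{gribonval,pp}]\label{thm:known}
The set $\psi_\sigma(\R^n)$ is open, and $\psi_\sigma=\operatorname{prox}_{\phi_{\mathrm{MMSE}}}$, where $\phi_{\mathrm{MMSE}}=\infty$ off this set and
\begin{equation}\label{eq:envelope}
\phi_{\mathrm{MMSE}}(x)=\sup_z\big\{\sigma^2f_Z(z)-\tfrac12\|z-x\|^2\big\}
\end{equation}
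on it. The function is smooth there, and $\nabla\phi_{\mathrm{MMSE}}(\psi_\sigma(z))=z-\psi_\sigma(z)$.
\end{theorem}

To treat all dimensions at once, we regard $\R^n$ as a subspace of $\ell^2$.

\begin{definition}[Potentials and mean shift]
A \emph{potential} on $\R^n$ or $\ell^2$ is a function
\[
V(w)=-\log\int e^{-\|w-s\|^2/2}\rho(ds),
\]
where $\rho$ is a nonzero positive measure of mass at most one. It has \emph{finite rank} if $\rho$ is carried by a finite-dimensional subspace. We write $\m(w)$ and $\Cov(w)$ for the mean and covariance of the probability measure $q_w(ds)\coloneqq e^{V(w)-\|w-s\|^2/2}\rho(ds)$. \emph{Mean shift} is the iteration $w_{k+1}=\m(w_k)$, and its \emph{residuals} are $r_k\coloneqq\|w_{k+1}-w_k\|$.
\end{definition}

\begin{lemma}\label{lem:basic}
A potential is smooth and nonnegative, and its restriction to a finite-dimensional subspace is a potential. Moreover, $\nabla V(w)=w-\m(w)$, $\nabla^2V=I-\Cov$, and
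\begin{equation}\label{eq:trace}
\|\nabla V(w)\|^2+\tr\Cov(w)\le2V(w).
\end{equation}
Along mean shift, $r_k=\|\nabla V(w_k)\|$, and for $t\in[0,1]$,
\begin{equation}\label{eq:descent}
V\big(w_k+t(w_{k+1}-w_k)\big)\le V(w_k)-\tfrac12(tr_k)^2 .
\end{equation}
\end{lemma}
\begin{proof}
For the restriction, weight $\rho$ by $e^{-\|s^\perp\|^2/2}$ and project it onto the subspace. The derivatives follow by differentiating under the integral. Since
\begin{equation}\label{eq:moment}
\int e^{\|s-w\|^2/2}\,q_w(ds)\le e^{V(w)},
\end{equation}
Jensen's inequality gives \eqref{eq:trace}. Finally, \eqref{eq:descent} follows from $\nabla^2V\preceq I$ and $t-t^2/2\ge t^2/2$.
\end{proof}

\begin{theorem}[Multihomogeneous B\'ezout bound~\cite{ms}]\label{thm:bezout}
Suppose that $N$ polynomials in $N$ variables each have degree at most $d_j\ge1$ in the $j$th variable. Then they have at most $N!\,d_1\cdots d_N$ common zeros at which the Jacobian is nonsingular.
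\end{theorem}

\section{Main Results}\label{sec:main}
We first reduce PnP-PGD to mean shift. We then study the near-critical points and values of a potential, and deduce the convergence rate.

\subsection{PnP-PGD as Mean Shift on the Posterior}

\begin{lemma}\label{lem:reduction}
Let $\rho$ be the image of $\pi$ under $x\mapsto Sx/\sigma$, and let $V$ be its potential. If $x_k$ follows \eqref{eq:pnp}, then $w_k\coloneqq Sx_k/\sigma$ follows mean shift, $E(x_0)=2V(w_0)$, and
\begin{equation}\label{eq:gradF}
\nabla F(x_{k+1})=\sigma S\nabla V(w_k).
\end{equation}
In addition, \eqref{eq:E1} and \eqref{eq:E2} hold.
\end{lemma}
\begin{proof}
Put $z_k\coloneqq x_k-\nabla f(x_k)=S^2x_k+A^{\mathsf T}y$. Expanding squares shows that, for all $x$,
\begin{align}
\|x-z_k\|^2={}&\|S(x-x_k)\|^2+2f(x)\nonumber\\
&-2f(x_k)+\|x_k-z_k\|^2.\label{eq:square}
\end{align}
So the law of $X$ given $Z=z_k$ is $\pi$ reweighted by $e^{-\|S(x-x_k)\|^2/(2\sigma^2)}$. Its image under $S/\sigma$ is $q_{w_k}$, whence $w_{k+1}=\m(w_k)$. By Theorem~\ref{thm:known},
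\[
\nabla F(x_{k+1})=\nabla f(x_{k+1})+z_k-x_{k+1}=S^2(x_k-x_{k+1}),
\]
which is \eqref{eq:gradF}. Jensen's inequality and $\|S\|\le1$ give \eqref{eq:E1}. Inserting \eqref{eq:square} into the formula for $p_Z(z_0)$, and using $\int e^{-f/\sigma^2}dp_X\le1$, yields
\begin{align*}
\tfrac{\sigma^2}2\big(E(x_0)&+n\log(2\pi\sigma^2)\big)\\
&\le f(x_0)+\sigma^2f_Z(z_0)-\tfrac12\|x_0-z_0\|^2 .
\end{align*}
By \eqref{eq:envelope}, the right side is at most $F(x_0)$.
\end{proof}

\subsection{Geometry of the Near-Critical Points}
For the rest of this section, fix an integer $N\ge2$ and $0<D<N+1$. Constants $c,C>0$ depend only on $N$ and $D$ unless stated otherwise.

\begin{lemma}\label{lem:cover}
For every $\eta>0$ and every potential $V$, the set $\{\m(w):2V(w)\le D\}$ is covered by $C(D,\eta)$ balls of radius $\eta$.
\end{lemma}
\begin{proof}
Define $R$ by $e^{-R^2/2}=e^{-D/2}/2$. If $2V(w)\le D$, the closed ball of radius $R$ about $w$ has $\rho$-mass at least $e^{-D/2}/2$. A maximal packing therefore covers $\{2V\le D\}$ by at most $2e^{D/2}$ balls of radius $2R$. Consider one of them, translated to the origin.

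For $w$ in this ball with $2V(w)\le D$, we have $q_w\le Ce^{-\|s\|^2/4}\rho$. Hence $\langle\m(w),h\rangle^2\le\langle\Gamma h,h\rangle$ for all $h$, where $\Gamma\coloneqq C\int s\otimes s\,e^{-\|s\|^2/4}\rho(ds)$ has bounded trace. The eigenvectors of $\Gamma$ with eigenvalue above $\eta^2/4$ span a space of dimension at most $C/\eta^2$. Each $\m(w)$ has bounded norm and lies within $\eta/2$ of that space, which gives the covering.
\end{proof}

By \eqref{eq:trace}, strong convexity of $V$ can fail in at most $N$ directions at a point of $\{2V\le D\}$. The next lemma eliminates the other directions by a Lyapunov--Schmidt reduction.

\begin{lemma}[Charts]\label{lem:chart}
There are constants $0<r\le\bar r$ and $\kappa>0$ with the following property. Let $V$ be a potential on $\ell^2$ with $2V(0)\le D$ and $\|\nabla V(0)\|\le r$. Then there are an orthogonal splitting $w=(u,v)$ with $u\in\R^N$ and a holomorphic map $v^*$ on $B\coloneqq\{u\in\mathbb C^N:\|u\|<r\}$, real at real points and bounded by $\bar r$, such that the \emph{reduced function} $G(u)\coloneqq V(u,v^*(u))$ is holomorphic with $|G|\le C$. For real $\|u\|<r$ and $\|v\|\le\bar r$,
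\begin{gather}
\nabla V(u,v^*(u))=(\nabla G(u),0),\label{eq:c1}\\
\tfrac\kappa2\|v-v^*(u)\|^2\le V(u,v)-G(u)\le\tfrac12\|v-v^*(u)\|^2,\label{eq:c2}\\
\|v-v^*(u)\|+\|\nabla G(u)\|\le C\|\nabla V(u,v)\|.\label{eq:c3}
\end{gather}
\end{lemma}
\begin{proof}
Extend the inner product bilinearly to complex vectors, and write
\begin{equation}\label{eq:laplace}
V(w)=V(0)+\tfrac12\langle w,w\rangle-\log\int e^{\langle w,s\rangle}q_0(ds).
\end{equation}
For $\|w\|\le1$ we have $|e^{\langle w,s\rangle}-1|\le\|w\|e^{\|s\|}$. By \eqref{eq:moment}, the integral is within $1/2$ of $1$ on a complex ball of radius $c$. So $V$ is bounded and holomorphic there. Cauchy's estimates bound its first three derivatives, in operator norm, on the ball of half the radius.

Let $u$ be the component along $N$ leading eigenvectors of $\Cov(0)$, and let $\m_v$ be the $v$-component of $\m$. By \eqref{eq:trace},
\[
\|\partial_v\m_v(0)\|\le D/(N+1)\eqqcolon1-2\kappa .
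\]
Choose $\bar r$ so small that the complex set $\|u\|,\|v\|\le\bar r$ lies in the smaller ball and $\|\partial_v\m_v\|\le1-\kappa$ on it. For $u\in B$ we then have $\|\m_v(u,v)\|\le Cr+(1-\kappa)\bar r$, which is at most $\bar r$ if $r$ is small. So $\m_v(u,\cdot)$ is a contraction of $\{\|v\|\le\bar r\}$. Its fixed point $v^*(u)$ is a uniform limit of holomorphic iterates, and $\nabla_vV$ vanishes there. This gives \eqref{eq:c1}. At real points $\kappa I\preceq\nabla^2_{vv}V\preceq I$ and $\nabla V$ is $C$-Lipschitz, which gives \eqref{eq:c2} and \eqref{eq:c3}.
\end{proof}

The sharp exponent requires one more fact: a reduced function cannot be nearly constant. The reason is topological. Below, $\Hom_N$ is singular homology with coefficients in $\mathbb Z/2$.

\begin{lemma}\label{lem:topology}
If $V$ is a potential on $\R^n$ and $2b<N+1$, then $\Hom_N(\{V<b\})=0$.
\end{lemma}
\begin{proof}
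Normalizing $\rho$ lowers $V$ by a constant, so we may assume that $\rho$ is a probability measure and $b>0$. By Sard's theorem, each compact subset of $\{V<b\}$ lies in $\{V\le b'\}$ for a regular value $b'\in(0,b)$. It therefore suffices to prove $\Hom_N(\{V\le b\})=0$ when $b$ is regular.

Define
\[
V_t(w)\coloneqq-\log\int e^{-\|w-s\|^2/(2t)}\rho(ds)
\]
and $\mathcal K_t\coloneqq\{V_t\le b\}$. These sets are compact and increasing in $t$, and $V_t\to0$ locally uniformly as $t\to\infty$. If $V(w)\ge b$, then $\partial_tV_t(w)<0$. So $V_{\tau(w)}(w)=b$ defines a smooth function $\tau\ge1$ on $\{V\ge b\}$, and $\mathcal K_t=\mathcal K_1\cup\tau^{-1}[1,t]$.

At a critical point of $\tau$, the Hessian of $\tau$ is a positive multiple of $\nabla^2V_t$ with $t=\tau(w)$. The function $V_t$ is a dilated potential, and it equals $b$ at this point. By \eqref{eq:trace}, the Hessian has at most $N$ nonpositive eigenvalues.

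The value $1$ is regular for $\tau$. Choose another regular value $t$ so large that $\mathcal K_t$ contains the convex hull of $\mathcal K_1$. A $C^2$-small perturbation in the interior of $\tau^{-1}[1,t]$ turns $\tau$ into a Morse function with all indices at most $N$. Up to homotopy, $\mathcal K_t$ is then obtained from $\mathcal K_1$ by attaching cells of dimension at most $N$~\cite[\S3]{milnor}. Hence $\Hom_{N+1}(\mathcal K_t,\mathcal K_1)=0$, and $\Hom_N(\mathcal K_1)\to\Hom_N(\mathcal K_t)$ is injective. This map factors through the homology of a convex set, so it is also zero.
\end{proof}

\begin{lemma}\label{lem:null}
Let $V$ be a potential on $\ell^2$ and $2b\le D$. Then $\mathcal C\coloneqq\{V=b,\ \nabla V=0\}$ has zero $N$-dimensional Hausdorff measure.
\end{lemma}
\begin{proof}
The set $\mathcal C$ is closed and consists of fixed points of $\m$, so it is compact by Lemma~\ref{lem:cover}. Suppose its measure is positive. Let $\Sigma$ be the set of points all of whose neighborhoods meet $\mathcal C$ in positive measure. It is compact and nonempty.

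Center a chart at a point of $\Sigma$. By \eqref{eq:c1} and \eqref{eq:c3}, the critical points of $V$ in the chart form the graph of $v^*$ over $\{\nabla G=0\}$. That set thus has positive Lebesgue measure, and analyticity forces $G\equiv b$. So $\Sigma$ coincides in the chart with the whole graph. It follows that $\Sigma$ is a compact smooth $N$-manifold without boundary, and therefore $\Hom_N(\Sigma)\ne0$. By \eqref{eq:c2},
\[
V(w)\ge b+\tfrac\kappa2\dist(w,\Sigma)^2\quad\text{if }\dist(w,\Sigma)<r .
\]

Take $\eta<r$ such that the $\eta$-neighborhood of $\Sigma$ has a retraction $\Pi$ onto $\Sigma$. Take $b'\in(b,b+\kappa\eta^2/2)$ with $2b'<N+1$. Then $U\coloneqq\{V<b',\ \dist(\cdot,\Sigma)<\eta\}$ is open and closed in $\{V<b'\}$. Lemma~\ref{lem:topology}, applied to the restriction of $V$, gives $\Hom_N(U\cap\R^n)=0$ for every $n$.

Let $P_n$ be the projection onto $\R^n$. For large $n$, all segments $[w,P_nw]$ with $w\in\Sigma$ lie in $U$, by compactness. Thus $\Pi\circ P_n$ is homotopic to the identity of $\Sigma$ and factors through $U\cap\R^n$. This contradicts $\Hom_N(\Sigma)\ne0$.
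\end{proof}

Let $\mathcal G$ be the closure, under locally uniform convergence on $B$, of the set of reduced functions of finite-rank potentials. It is compact by Montel's theorem, and it depends only on $N$ and $D$.

\begin{lemma}\label{lem:nonconstant}
The family $\mathcal G$ contains no constant function.
\end{lemma}
\begin{proof}
Suppose that the reduced functions $G_j$ of finite-rank potentials $V_j$ converge to a constant $b$. We may assume $V_j(0)\to b_0$, and \eqref{eq:c2} gives $b\le b_0\le D/2$. Let $q^j$ be the measure $q_0$ of $V_j$.

Rotate each potential so that $u$ comprises the first $N$ coordinates and the remaining coordinates diagonalize the second moment of $v$ under $q^j$, in decreasing order. By \eqref{eq:trace}, every unit vector $h$ orthogonal to $\R^{N+i}$ satisfies $\int\langle h,s\rangle^2dq^j\le D/i$. By \eqref{eq:moment}, \eqref{eq:laplace} and the Cauchy--Schwarz inequality, throughout the chart
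\begin{equation}\label{eq:tail}
|\langle h,\m_j(w)\rangle|\le C/\sqrt i .
\end{equation}

By \eqref{eq:moment}, all finite-dimensional marginals of $q^j$ converge weakly along a subsequence. The limit $q$ satisfies $\int e^{\|s\|^2/2}dq\le e^{b_0}$ by Fatou's lemma. So $\rho\coloneqq e^{\|s\|^2/2-b_0}q$ is a measure on $\ell^2$ of mass at most one. Let $V$ be its potential. Formula \eqref{eq:laplace} and uniform integrability give $V_j\to V$ on every $\R^n$. The $V_j$ are uniformly Lipschitz on bounded sets, by $\nabla^2V_j\preceq I$ and \eqref{eq:trace}. Hence $V_j(w_j)\to V(w)$ whenever $w_j\to w$ in norm.

Fix a real $u\in B$ and put $w_j\coloneqq(u,v_j^*(u))$. Since $v_j^*(u)$ is the $v$-component of $\m_j(w_j)$, \eqref{eq:tail} shows that a subsequence of $w_j$ converges in norm to some $w$. We have $V(w)=b$, and $\nabla V_j(w_j)\to0$ by \eqref{eq:c1}. Using $\nabla^2V_j\preceq I$ and passing to the limit gives $V(w+h)\le V(w)+\|h\|^2/2$ for all $h$. Hence $\nabla V(w)=0$.

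Thus $\{V=b,\nabla V=0\}$ has an orthogonal projection containing a ball of $\R^N$. This contradicts Lemma~\ref{lem:null}.
\end{proof}

\subsection{A Dimension-Free Sard Theorem}

\begin{lemma}\label{lem:values}
Let $G\in\mathcal G$ and $0<\delta\le c$. Let $\mathcal T$ be the set of $t\in\R$ for which some real $u$ with $\|u\|\le r/2$ satisfies
\begin{equation}\label{eq:witness}
\|\nabla G(u)\|\le\delta,\qquad|G(u)-t|\le\delta^2 .
\end{equation}
Then $\mathcal T$ has Lebesgue measure $|\mathcal T|\le C\delta\log^{N-2}(1/\delta)$.
\end{lemma}
\begin{proof}
By compactness it suffices to treat $G$ near a fixed $G_*\in\mathcal G$ and $u$ near a fixed real point, with constants depending on that pair. Translate the point to $0$. By Lemma~\ref{lem:nonconstant}, a generic rotation makes $G_*$ nonconstant on each coordinate axis. Put $p\coloneqq2N+4$.

\emph{Step 1: Approximation with bounded degree in one variable.}
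We claim that for each $j\le N$ there is a real polynomial $R_j$ of degree at most $C$ in $u_j$, and at most $d\coloneqq\lceil C\log(1/\delta)\rceil$ in each other variable, such that
\begin{equation}\label{eq:approx}
|\partial^\alpha(G-R_j)(u)|\le C(\|\nabla G(u)\|+\delta)^{p-3}
\end{equation}
for $|\alpha|\le3$ and $u$ in a fixed real neighborhood of $0$.

Write $u=(u',u_j)$. Choose a small circle $|\zeta|=a$ on which $\partial_jG_*(0,\zeta)\ne0$. For $G$ near $G_*$ and $u'$ in a small complex polydisc, $|\partial_jG(u',\cdot)|\ge c$ on a fixed annulus around this circle. So $\partial_jG(u',\cdot)$ has a fixed number of zeros inside the circle. Let $W(u',\cdot)$ be the monic polynomial with these zeros. Its coefficients are bounded and holomorphic in $u'$, and $|W|\ge c$ on the circle. The maximum principle for $W/\partial_jG$ gives $|W|\le C|\partial_jG|$ inside the circle.

Cauchy's formula gives $G=R+W^pQ$, where
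\begin{align*}
R(u)&\coloneqq\frac1{2\pi i}\oint G(u',\zeta)\,\frac{W(u',\zeta)^p-W(u)^p}{W(u',\zeta)^p\,(\zeta-u_j)}\,d\zeta,\\
Q(u)&\coloneqq\frac1{2\pi i}\oint\frac{G(u',\zeta)}{W(u',\zeta)^p\,(\zeta-u_j)}\,d\zeta .
\end{align*}
Here $Q$ is bounded and holomorphic for $|u_j|<a/2$. So near $0$, the derivatives of $W^pQ$ of order at most three are $\mathcal O(|\partial_jG|^{p-3})$. The function $R$ is a polynomial of bounded degree in $u_j$ with bounded holomorphic coefficients. Truncating their Taylor series at degree $d$ costs $\mathcal O(\delta^p)$ in $C^3$ on a smaller polydisc. Taking real parts proves the claim.

Now replace $G(u)$ by $G(\eta u)$ for a small fixed $\eta$. This only shrinks gradients. We may thus assume that \eqref{eq:approx} holds for $\|u\|\le4$, and that $\mathcal T$ is defined by \eqref{eq:witness} with $\|u\|\le1$.

\emph{Step 2: An integral bound.}
Given $t\in\mathcal T$ and $z\in\R^N$ with $\|z\|\le1$, minimize
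\[
\|u-z\|^2+\delta^{-2}\|\nabla G(u)\|^2+\delta^{-4}(G(u)-t)^2
\]
over $\|u\|\le4$. The minimum is at most $6$. So a minimizer is interior, it has $\|\nabla G(u)\|\le3\delta$, and $\lambda\coloneqq\delta^{-2}(G(u)-t)$ satisfies $|\lambda|\le3$. The first-order condition reads
\[
z=\Psi_G(u,\lambda)\coloneqq u+\delta^{-2}\big(\nabla^2G(u)+\lambda I\big)\nabla G(u).
\]
Let $\Omega$ be the set of $(u,\lambda)$ with $\|u\|\le4$, $|\lambda|\le3$, $\|\nabla G(u)\|\le3\delta$ and $\|\Psi_G(u,\lambda)\|\le1$. We have shown that the image of $\Omega$ under $(\Psi_G,G-\delta^2\lambda)$ contains $\{\|z\|\le1\}\times\mathcal T$.

Write $\Jac$ for the absolute Jacobian determinant. The area formula, and linearity of the determinant in its last row, give
\begin{equation}\label{eq:area}
c|\mathcal T|\le3\delta\sum_{i=1}^N\int_\Omega\Jac(\Psi_G,u_i)+\delta^2\int_\Omega\Jac(\Psi_G,\lambda).
\end{equation}

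\emph{Step 3: Counting.}
Fix $i$ and choose $j\ne i$. On $\Omega$, the first derivatives of $\Psi_G$ are $\mathcal O(\delta^{-2})$. By \eqref{eq:approx}, $\Psi_G-\Psi_{R_j}$ and its first derivatives are $\mathcal O(\delta^{p-5})$ there. Hence $\|\Psi_{R_j}\|\le2$ on $\Omega$, and replacing $G$ by $R_j$ changes the Jacobian by $\mathcal O(\delta^{p-5-2(N-1)})=\mathcal O(\delta)$.

By the area formula, $\int_\Omega\Jac(\Psi_{R_j},u_i)$ is at most the integral, over $\|z\|\le2$ and $|u_i|\le4$, of the number of nonsingular solutions of $\Psi_{R_j}=z$ in the remaining $N$ unknowns. These equations have degree at most $1$ in $\lambda$, at most $C$ in $u_j$, and at most $2d$ in each of the other $N-2$ unknowns. By Theorem~\ref{thm:bezout}, the integral is at most $Cd^{N-2}$.

The same argument with $\lambda$ held fixed bounds the last integral in \eqref{eq:area} by $Cd^{N-1}$. Since $\delta d\le C$, the lemma follows.
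\end{proof}

\begin{theorem}[Near-critical values]\label{thm:sard}
For every finite-rank potential $V$ and every $\delta>0$, the set
\[
\{V(w):2V(w)\le D,\ \|\nabla V(w)\|\le\delta\}
\]
has Lebesgue measure at most $C\delta\log^{N-2}(e+1/\delta)$.
\end{theorem}
\begin{proof}
The set lies in $[0,D/2]$, so we may assume that $\delta$ is small. Each point $w$ under consideration is within $\delta$ of $\m(w)$. By Lemma~\ref{lem:cover}, these points are covered by $C$ balls of radius $r/2$ centered at such points. Take a chart at each center. If $w=(u,v)$ is one of the points in its ball, then \eqref{eq:c2} and \eqref{eq:c3} give $\|\nabla G(u)\|\le C\delta$ and $|G(u)-V(w)|\le(C\delta)^2$. Apply Lemma~\ref{lem:values}.
\end{proof}

\subsection{Convergence Results}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $N\ge2$ be an integer and $D<N+1$. There is $C=C(N,D)$ such that every run of \eqref{eq:pnp} with $E(x_0)\le D$ satisfies, for all $\varepsilon>0$,
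\begin{equation}\label{eq:count}
\#\{k\ge1:\|\nabla F(x_k)\|>\sigma\varepsilon\}\le\frac C\varepsilon\log^{N-2}\Big(e+\frac1\varepsilon\Big).
\end{equation}
Consequently, $\mathcal R(K,D)\le C(\log K)^{N-2}/K$ for all $K\ge2$.
\end{theorem}
\begin{proof}
By \eqref{eq:gradF} it suffices to count the $k$ with $r_k>\varepsilon$. By \eqref{eq:descent}, all segments $[w_k,w_{k+1}]$ lie in $\{2V\le D\}$, where $\|\nabla^2V\|\le1+D$.

Suppose $\delta<r_k\le2\delta$. Then $\|\nabla V\|\le C\delta$ on the $k$th segment. So the interval $[V(w_{k+1}),V(w_k)]$ lies in the set of Theorem~\ref{thm:sard} with parameter $C\delta$. These intervals have length at least $\delta^2/2$ and disjoint interiors. There are therefore at most $C\delta^{-1}\log^{N-2}(e+1/\delta)$ such $k$. Summing over $\delta=2^j\varepsilon$, $j\ge0$, proves \eqref{eq:count}.

For $\varepsilon=C'(\log K)^{N-2}/K$ with $C'$ large, the right side of \eqref{eq:count} is less than $K$. This gives the last claim.
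\end{proof}

\begin{remark}
If $L<1$, then $\|x_{k+1}-x_k\|\le\sigma r_k/\sqrt{1-L}$, so the step lengths obey the same rate. If $D<1$, convergence is linear: \eqref{eq:trace} gives $\|\Cov\|\le D$ on each segment, whence $r_{k+1}\le Dr_k$.
\end{remark}

\section{Worst-Case Examples}
We now show that Theorem~\ref{thm:upper} is sharp. The following lemma lets us build the examples in $\ell^2$.

\begin{lemma}\label{lem:realize}
If mean shift for a potential on $\ell^2$ starts at $w_0$ with $2V(w_0)<D$, then for every $L\in[0,1)$,
\[
\mathcal R(K,D)\ge\sqrt{1-L}\,\min_{0\le k<K}r_k .
\]
This holds even if the supremum defining $\mathcal R$ is restricted to $A=\sqrt L\,I$.
\end{lemma}
\begin{proof}
Restrict $V$ to a finite-dimensional space containing $w_0,\dots,w_K$, and normalize its measure $\rho$. This preserves the first $K$ steps and does not increase $V(w_0)$. Approximate $\rho$ weakly by compactly supported probability measures not carried by a hyperplane. Then $V$ and $\nabla V$ converge locally uniformly, so $V(w_0)$ and the first $K$ residuals converge.

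Each approximant arises from Lemma~\ref{lem:reduction}. Take $\sigma=1$, $y=0$ and $A=\sqrt L\,I$, let $\pi$ be the law of $s/\sqrt{1-L}$ under the approximant, and set $p_X\propto e^f\pi$. Now use \eqref{eq:gradF}.
\end{proof}

\subsection{A Sphere of Fixed Points}
Fix an integer $N\ge2$ and $D>N$. Let $\mu$ be the uniform probability measure on the unit sphere $\Sph\subset\R^N$. Let $\mathcal Y_k\subset L^2(\mu)$ be the space of spherical harmonics of degree $k$. It has dimension $m_k=\mathcal O(k^{N-2})$, and its reproducing kernel $Y_k$ satisfies $\|Y_k(\theta,\cdot)\|^2=m_k$.

The Funk--Hecke formula~\cite{ah} assigns to each continuous $g$ on $[-1,1]$ numbers $\hat g_k$ such that
\[
\int g(\omega\cdot\theta)P(\theta)\,\mu(d\theta)=\hat g_kP(\omega),\qquad P\in\mathcal Y_k .
\]
Equivalently, $g(\omega\cdot\theta)=\sum_k\hat g_kY_k(\omega,\theta)$ in $L^2$. For $g(t)=t^j$ these numbers are nonnegative, they vanish for $k>j$, and
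\begin{equation}\label{eq:top}
\hat g_j=\frac{j!}{N(N+2)\cdots(N+2j-2)}\ge N^{-j}.
\end{equation}

We work in $\mathbb H\coloneqq\bigoplus_{k\ge1}\mathcal Y_k\cong\ell^2$ and identify $\mathcal Y_1$ with $\R^N$. Let $\omega(w)\in\Sph$ be the direction of the $\mathcal Y_1$-component of $w$.

\begin{lemma}\label{lem:sphere}
There are a continuous injection $s:\Sph\to\mathbb H$, a smooth embedding $\gamma:\Sph\to\mathbb H$ with $\omega(\gamma(\omega))=\omega$, and a smooth $g>0$ such that the potential $V_0$ of the image of $\mu$ under $s$ has the following properties.
\begin{enumerate}
\item[(i)] On $\gamma(\Sph)$ we have $\nabla V_0=0$ and $V_0\equiv b<D/2$.
\item[(ii)] With $\Delta(w)\coloneqq\|w-\gamma(\omega(w))\|$, we have $V_0\ge b+c\Delta^2$ and $\|\nabla V_0\|\ge c\Delta$ wherever $\Delta\le c$.
\item[(iii)] Under $q_{\gamma(\omega)}$, the variable $\theta$ has $\mu$-density $g(\omega\cdot\theta)/\hat g_0$. Moreover $\hat g_k\ge e^{-Ck}$ for all $k$.
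\end{enumerate}
\end{lemma}
\begin{proof}
For a small $\beta\in(0,1)$ and a large integer $a$, put $g(t)\coloneqq(1-\beta t/a)^{-a}$ and $h\coloneqq\log g$. For $j\ge1$, their $j$th Taylor coefficients are $\binom{a+j-1}{j}(\beta/a)^j$ and $(a/j)(\beta/a)^j$. The ratio of the second to the first is $\binom{a+j-1}{a}^{-1}$, which decreases in $j$. With the facts above, this gives $\hat g_0\ge1$ and, for $k\ge1$,
\[
\hat g_k\ge\Big(\frac\beta{aN}\Big)^k,\qquad0<\frac{\hat h_k}{\hat g_k}\le\binom{a+k-1}{a}^{-1}.
\]
Put $\eta_k\coloneqq\hat g_0\hat h_k/\hat g_k$. Since $\hat g_0\le4$, dominated convergence gives
\begin{equation}\label{eq:smalltail}
\textstyle\sum_{k\ge2}m_k\eta_k\to0\quad\text{as }a\to\infty .
\end{equation}
Define
\begin{align*}
s(\theta)&\coloneqq\textstyle\sum_{k\ge1}\sqrt{\eta_k}\,Y_k(\theta,\cdot),\\
\gamma(\omega)&\coloneqq\hat g_0^{-1}\textstyle\int s(\theta)\,g(\omega\cdot\theta)\,\mu(d\theta).
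\end{align*}
The $\mathcal Y_1$-components of $s(\theta)$ and $\gamma(\omega)$ are positive multiples of $\theta$ and $\omega$, and $\|s(\theta)\|$ is constant. By Funk--Hecke,
\[
\langle\gamma(\omega),s(\theta)\rangle=\textstyle\sum_{k\ge1}\hat h_kY_k(\omega,\theta)=h(\omega\cdot\theta)-\hat h_0 .
\]
This proves (iii) and shows that $\m(\gamma(\omega))=\gamma(\omega)$.

Let $\alpha(\beta)$ be the mean of $\theta_1$ under the probability measure proportional to $e^{\beta\theta_1}\mu$. Its variance is $\alpha'(\beta)$, and
\[
\alpha(\beta)=\frac\beta N-\frac{\beta^3}{N^2(N+2)}+\mathcal O(\beta^5).
\]
Fix $\beta$ so small that $\beta/\alpha+\beta\alpha<D$ and $\beta\alpha'/\alpha<1$. As $a\to\infty$ we have $g(t)\to e^{\beta t}$. By \eqref{eq:smalltail}, $s(\theta)\to\sqrt{\beta/\alpha}\,\theta$ and $\gamma(\omega)\to\sqrt{\beta\alpha}\,\omega$ uniformly. Since $\int s\,d\mu=0$, Jensen's inequality gives $2b\le\|s\|^2+\|\gamma\|^2$. This is less than $D$ for large $a$, proving (i).

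The subspace $\R\omega\oplus\bigoplus_{k\ge2}\mathcal Y_k$ has codimension $N-1$. The trace of $\Cov(\gamma(\omega))$ on it tends to $\beta\alpha'/\alpha<1$. So for large $a$, which we now fix, the $N$th largest eigenvalue of $\Cov(\gamma(\omega))$ is less than $1$. By (i), the tangent space of $\gamma(\Sph)$ supplies $N-1$ eigenvalues equal to $1$. Hence $\nabla^2V_0\succeq cI$ on the normal space. Taylor expansion at the nearest point of $\gamma(\Sph)$ gives (ii), since $\Delta$ is comparable to the distance from $\gamma(\Sph)$.
\end{proof}

\subsection{A Long Valley}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge2$ be an integer and $D>N$. There is $c=c(N,D)>0$ such that $\mathcal R(K,D)\ge c(\log K)^{N-2}/K$ for all $K\ge2$.
\end{theorem}
\begin{proof}
Since $\mathcal R$ is nonincreasing in $K$, it suffices to treat large $K$. For small constants $c_0,c_1$ chosen below, put
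\[
d\coloneqq\lfloor c_0\log K\rfloor,\qquad\Lambda\coloneqq d^{N-2},\qquad\varepsilon\coloneqq c_1\Lambda^2/K .
\]

\emph{Step 1: A valley on the sphere.}
Let $T_d$ be the Chebyshev polynomial of degree $d$. For $\omega\in\Sph$ put $\xi_i\coloneqq\sqrt N\omega_i$, $\nu_i\coloneqq\xi_{i+1}-\frac12T_d(\xi_i)$, and
\[
\varphi(\omega)\coloneqq-\xi_1+96\sum_{i=1}^{N-2}\nu_i^2 .
\]
Let $\mathcal S\subset\Sph$ be the set where $\omega_N>0$, $|\xi_1|\le\frac34$, and $|\nu_i|\le\frac18$ for all $i\le N-2$. On $\mathcal S$ we have $|\xi_i|\le\frac34$ for $i<N$, and $(\xi_1,\nu_1,\dots,\nu_{N-2})$ are coordinates.

Since $|T_d'|\le2d$ on $[-\frac34,\frac34]$, the coordinate field $\partial/\partial\xi_1$ has length at most $C\Lambda$. The derivative of $\varphi$ along it is $-1$. So the spherical gradient satisfies
\begin{equation}\label{eq:slope}
\|\nabla\varphi\|\ge c/\Lambda\quad\text{on }\mathcal S .
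\end{equation}
Let $\omega^0\in\mathcal S$ have $\xi_1=-\frac14$ and $\nu=0$, so that $\varphi(\omega^0)=\frac14$. On $\mathcal S$ we have $-\frac34\le\varphi\le C$. On every face of $\mathcal S$ except the \emph{exit} $\{\xi_1=\frac34\}$, we have $\varphi\ge\frac34$.

Every path in $\mathcal S$ from $\omega^0$ to the exit has length at least $c\Lambda$. Indeed, $\xi_1$ crosses $[-\frac14,\frac14]$. Each time $\xi_i$ crosses this interval, $T_d(\xi_i)$ alternates between $\pm1$ at least $cd$ times, so $\xi_{i+1}$ crosses the interval at least $cd$ times. Thus $\xi_{N-1}$ crosses it at least $(cd)^{N-2}$ times.

\emph{Step 2: Writing the valley into the prior.}
The polynomial $\varphi$ has degree at most $2d$, and $|\varphi|\le e^{Cd}$ on $\Sph$. Let $\varphi_k$ be its component in $\mathcal Y_k$, and put $P\coloneqq\sum_{k\le2d}(\hat g_0/\hat g_k)\varphi_k$. By Lemma~\ref{lem:sphere}(iii), $|P|\le e^{Cd}$.

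Let $J(w)$ be the mean of $P(\theta)$ under the measure $q_w$ of $V_0$. Funk--Hecke gives $J\circ\gamma=\varphi$. Since $s$ is bounded, $P$, $J$, $\nabla J$ and $\nabla^2J$ are bounded by $M\coloneqq e^{C_1d}$ for a constant $C_1\ge1$. Take $c_0=1/(8C_1)$, so that $\varepsilon\le M^{-4}$ for large $K$.

The measure $(1-\varepsilon P)\mu$ is then positive. Its mass is at most one, because $\int P\,d\mu=\int\varphi\,d\mu\ge0$. Its image under $s$ has potential
\[
V=V_0-\log(1-\varepsilon J).
\]
Let $\mathcal U\coloneqq\{w:\omega(w)\in\mathcal S,\ \Delta(w)\le\varepsilon^{1/3}\}$. Since $M\varepsilon^{1/3}\to0$, uniformly on $\mathcal U$ we have
\begin{equation}\label{eq:perturbed}
V(w)=V_0(w)+\varepsilon\big(\varphi(\omega(w))+o(1)\big).
\end{equation}

\emph{Step 3: The gradient is not small on $\mathcal U$.}
We claim that
\begin{equation}\label{eq:notsmall}
\|\nabla V\|\ge c\varepsilon/\Lambda\quad\text{on }\mathcal U .
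\end{equation}
We may assume $\|\nabla V(w)\|\le\varepsilon$. Then $\|\nabla V_0(w)\|\le C\varepsilon M$, so $\Delta(w)\le C\varepsilon M$ by Lemma~\ref{lem:sphere}(ii).

Let $\omega=\omega(w)$, and let $\tau$ be the derivative of $\gamma$ at $\omega$ in the unit direction of $\nabla\varphi(\omega)$. Then $\|\tau\|\le C$ and $\nabla^2V_0(\gamma(\omega))\tau=0$. Taylor expansion at $\gamma(\omega)$ gives
\begin{align*}
\langle\nabla V_0(w),\tau\rangle&=\mathcal O(\varepsilon^2M^2),\\
\langle\nabla J(w),\tau\rangle&=\|\nabla\varphi(\omega)\|+\mathcal O(\varepsilon M^2).
\end{align*}
Now $\nabla V=\nabla V_0+\varepsilon(1-\varepsilon J)^{-1}\nabla J$ and $\varepsilon M^2\le M^{-2}=o(1/\Lambda)$. So \eqref{eq:slope} gives \eqref{eq:notsmall}.

\emph{Step 4: The iterates stay in $\mathcal U$.}
Start mean shift at $w_0=\gamma(\omega^0)$. Then $V(w_0)=b+\varepsilon(\frac14+o(1))<D/2$. By \eqref{eq:perturbed}, Step~1 and Lemma~\ref{lem:sphere}(ii), $V>V(w_0)$ on the boundary of $\mathcal U$, except possibly where $\omega(w)$ lies on the exit. Also $V\ge V(w_0)-2\varepsilon$ on $\mathcal U$.

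By \eqref{eq:descent}, the polygonal path through the iterates can first meet the boundary of $\mathcal U$ only at the exit. Suppose it does so within $K$ steps. The map $\omega(\cdot)$ is $C$-Lipschitz on $\mathcal U$, so the path up to that point has length at least $c\Lambda$. By \eqref{eq:descent}, the squared lengths of its segments sum to at most $4\varepsilon$. The Cauchy--Schwarz inequality gives
\[
c^2\Lambda^2\le4\varepsilon K=4c_1\Lambda^2,
\]
which is false for small $c_1$.

Hence $w_0,\dots,w_K\in\mathcal U$, and \eqref{eq:notsmall} gives $r_k\ge c\Lambda/K$ for all $k<K$. Lemma~\ref{lem:realize} completes the proof.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} with $N=\lfloor D\rfloor$ prove \eqref{eq:main}.

\begin{remark}\label{rem:early}
The faster rate cannot set in before exponentially many iterations. Summing \eqref{eq:descent} gives $\mathcal R(K,D)\le\sqrt{D/K}$ for all $K$. Conversely, for $2\le K\le e^{D/2}$ take $\rho=\mathcal N(0,K-1)$ on $\R$ and $w_0=\sqrt{KD}/2$. Then $2V(w)=\log K+w^2/K$, so $2V(w_0)<D$ and $r_k=(1-1/K)^kw_0/K$. Lemma~\ref{lem:realize} gives $\mathcal R(K,D)\ge(2e)^{-1}\sqrt{D/K}$.
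\end{remark}

\begin{remark}\label{rem:last}
For $D>1$ the last iterate has no uniform rate. Let $\rho$ be uniform on $\{\pm a\}$ with $1<a^2<D$. Then $\m(w)=a\tanh(aw)$ is an increasing bijection of $(0,w_*)$, where $w_*$ is its positive fixed point, and $2V\le a^2$ on this interval. For any $K$ we can choose $w_0$ in the interval so that $w_K=w_*/2$. Then $r_K$ is a positive number independent of $K$.
\end{remark}

\section{Conclusion}
For least-squares data terms and noninteger $D>2$, PnP-PGD with an MMSE denoiser has worst-case rate $\Theta((\log K)^{\lfloor D\rfloor-2}/K)$, uniformly over priors and dimensions. Each additional unit of initial energy permits one more direction without curvature, and each such direction costs one factor of $\log K$.

The constant in the upper bound comes from compactness and is not explicit. When $D$ is large, as it may be in imaging, Remark~\ref{rem:early} shows that the $1/\sqrt K$ behavior can persist throughout any practical run. At integers $D\ge3$, our bounds differ by one factor of $\log K$. The proofs also use the quadratic form of $f$ and the exactness of the denoiser. Explicit constants, the integer case, and sharp rates for PnP-ADMM are not settled here.

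\end{document}
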